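\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\ic}{\mathbin{\square}}
\newcommand{\Lc}{L_{\square}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the rate of convergence of the DCA\\ when neither component is smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the rate at which the subgradient residual of the Difference-of-Convex Algorithm (DCA) for $f_1-f_2$ tends to zero. The worst-case bound of Abbaszadehpeivasti, de Klerk and Zamani, like its later extensions, requires $f_1$ or $f_2$ to have a Lipschitz gradient. We show that it suffices for the infimal convolution of $f_1$ and $f_2$ to have an $\Lc$-Lipschitz gradient, which allows both components to be nonsmooth. The exact worst case after $N$ iterations is then $2\sqrt{\Lc\Delta/N}$, where $\Delta$ is the initial gap. This follows from a general bound in terms of the smoothness constants of all epigraphical averages of $f_1$ and $f_2$. The bound holds in every norm, contains the earlier theorem, and can be smaller by an arbitrarily large factor. Without strong convexity it is attained for every $N$, and we characterize all positive residual sequences that can occur. We also prove that smoothness of the infimal convolution is necessary for a sufficient decrease that is stable under translation of a component. Finally, we give exact rates for H\"older and general concave moduli of continuity, and a linear rate under the Polyak--\L ojasiewicz inequality.
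\end{abstract}

\section{Introduction}
This paper concerns the difference-of-convex (DC) problem
\begin{align}\label{P}
\inf\ & f(x):=f_1(x)-f_2(x)\\
\nonumber \text{s.t.}\ & x\in\R^n,
\end{align}
with closed proper convex components $f_1$ and $f_2$. We put $\infty-\infty=\infty$ and suppose that $f$ has a finite lower bound $\flow$.

Such problems occur in sparse regression, clustering and many other areas; see the survey \cite{LP18}. The standard method for them is the DCA, stated as Algorithm \ref{Alg}.

\begin{algorithm}
\caption{DCA}\label{Alg}
Given $x^1$ and $g_1^1\in\partial f_1(x^1)$, repeat for $k=1,2,\ldots$:
\begin{enumerate}
\item Select $g_2^k\in\partial f_2(x^k)$.
\item Select a minimizer $x^{k+1}$ of $f_1-\ip{g_2^k}{\cdot}$, and set $g_1^{k+1}=g_2^k$.
\end{enumerate}
\end{algorithm}

We assume that these selections are possible. A \emph{run} of $N\ge1$ iterations thus consists of points $x^k$ and subgradients $g_i^k\in\partial f_i(x^k)$, $1\le k\le N+1$, with $g_1^{k+1}=g_2^k$ for $k\le N$. Its \emph{residuals} and its initial gap are
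\[
r_k=\|g_1^k-g_2^k\|_*,\qquad \Delta=f(x^1)-\flow .
\]
If $r_k=0$, then $x^k$ is a critical point. For differentiable components, $r_k$ is the norm of $\nabla f(x^k)$.

Pham Dinh and Le Thi \cite{PL97} proved that, if $f_i$ is $\mu_i$-strongly convex for $i=1,2$, then
\begin{equation}\label{classical}
\frac{\mu_1+\mu_2}{2}\sum_{k=1}^N\|x^{k+1}-x^k\|^2\le\Delta .
\end{equation}
Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} bounded the residual by means of performance estimation \cite{DT14}. To state their result, let $\mathcal F_{\mu,L}$ be the class of closed proper $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $L=\infty$ imposes no smoothness. With $1/\infty=0$, put
\begin{equation}\label{ci}
L=\min\{L_1,L_2\},\qquad c_0=\frac1{2(L_1-\mu_2)},\qquad
c_i=\frac{\mu_i}{2L^2}+\frac{(1-\mu_i/L)^2}{2(L_i-\mu_i)}\quad(i=1,2).
\end{equation}

\begin{theorem}[Theorem 3.1 in \cite{AKZ}]\label{old}
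Let the norm be Euclidean, and let $f_i\in\mathcal F_{\mu_i,L_i}$ with $0\le\mu_1,\mu_2<L<\infty$. Then
\[
\min_{1\le k\le N+1}r_k\le\sqrt{\frac{\Delta}{(c_1+c_2)N+c_0}} .
\]
\end{theorem}

In the notation of \cite{AKZ}, $c_1+c_2=\mathcal B/\mathcal A$ and $c_0=\mathcal C/\mathcal A$. That paper also has an example attaining the bound.

Rotaru, Patrinos and Glineur \cite{RPG24,RPG25} simplified the proof and extended the analysis to a weakly convex component. In the setting of Theorem \ref{old} their constants are the same. They treat the step length in \cite{RPG25b}. Gratton and Toint \cite{GT26} gave a short proof of an $o(1/\sqrt N)$ rate for a fixed smooth problem, and a boosted variant is analyzed in \cite{AKT25}.

All these bounds on the residual need a smooth component. Some assumption is unavoidable, since \cite[Section 4]{AKZ} has an example with two nonsmooth components in which $r_k=1$ for all $k$. For that case, \cite{AKZ,RPG24} turn to a different stopping criterion, which does not control the residual.

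\subsection*{Outline and contributions}
We show that the residual is governed by the \emph{joint} smoothness of the two components. Section \ref{sec:prelim} measures this by a concave function $\varphi$ on $[0,1]$ with $\varphi(1)=1/L_1$ and $\varphi(0)=1/L_2$. Theorem \ref{old} uses only these two values, and both may vanish while $\varphi$ is positive in between.

Our main result is Theorem \ref{main} in Section \ref{sec:main}. It removes the assumption $L<\infty$, holds in every norm, and replaces $c_1+c_2$ by a constant
\[
\kappa\ge\max\Big\{c_1+c_2,\ \int_0^1\varphi(t)\,dt\Big\}.
\]
For $\mu_1=\mu_2=0$ the new bound is attained for every $\varphi$ and $N$ (Theorem \ref{exact}). The integral can be taken positive exactly when the infimal convolution $f_1\ic f_2$ has a Lipschitz gradient, and Proposition \ref{necessary} shows in what sense this condition is necessary. It holds, for example, for capped-$\ell_1$ logistic regression with a regularized decomposition whose components are both nonsmooth in every variable. Section \ref{sec:moduli} gives exact rates without Lipschitz continuity, and Section \ref{sec:PL} extends the linear rate of \cite{AKZ}.

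\section{Definitions and Preliminary Results}\label{sec:prelim}
From now on $\|\cdot\|$ is any norm on $\R^n$. Subgradients and arguments of conjugate functions are measured in the dual norm $\|\cdot\|_*$. For a convex function $h$, points $u,v\in\dom h$ and $\lambda\in(0,1)$, let
\[
J_\lambda h(u,v)=\frac{(1-\lambda)h(u)+\lambda h(v)-h((1-\lambda)u+\lambda v)}{\lambda(1-\lambda)} .
\]
We call $h$ $\mu$-strongly convex if always $J_\lambda h(u,v)\ge\frac\mu2\|u-v\|^2$. If $J_\lambda h(u,v)\ge c$ for all $\lambda$, then letting $\lambda\downarrow0$ gives
\begin{equation}\label{tangent}
h(v)\ge h(u)+\ip{\xi}{v-u}+c\qquad\text{for all }\xi\in\partial h(u).
\end{equation}

A \emph{modulus} is a continuous, concave, increasing and unbounded function $\omega:[0,\infty)\to[0,\infty)$. We allow $\omega(0)>0$. With it we associate
\[
\rho(r)=\min\{s\ge0:\omega(s)\ge r\},\qquad
\Omega(r)=\int_0^r\rho=\sup_{s\ge0}\Big(rs-\int_0^s\omega\Big).
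\]
The function $\rho$ is continuous, convex and nondecreasing with $\rho(0)=0$, and so it is superadditive. A finite convex function $F$ is \emph{$\omega$-smooth} if $\|g-g'\|_*\le\omega(\|x-x'\|)$, or equivalently
\begin{equation}\label{rho}
\|x-x'\|\ge\rho(\|g-g'\|_*),
\end{equation}
for all $g\in\partial F(x)$ and $g'\in\partial F(x')$. For $\omega(s)=Ls$ we say \emph{$L$-smooth}.

For $0<L<\infty$, a closed proper convex function is $L$-smooth if and only if its conjugate is $1/L$-strongly convex \cite[Theorem 5.26]{Beck}. The next lemma is a form of the corresponding duality for general moduli \cite[Section 3.5]{Zal}. We include the proof because the constant matters.

\begin{lemma}\label{dual}
If $F$ is $\omega$-smooth, then $J_\lambda F^*(u,v)\ge\Omega(\|u-v\|_*)$ for all $u,v\in\dom F^*$ and $\lambda\in(0,1)$.
\end{lemma}
\begin{proof}
Let $g(\cdot)$ be a selection of $\partial F$. For $x,z\in\R^n$,
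\begin{align*}
&(1-\lambda)F(x-\lambda z)+\lambda F(x+(1-\lambda)z)-F(x)\\
&\qquad=\lambda(1-\lambda)\int_0^1\ip{g(x+s(1-\lambda)z)-g(x-s\lambda z)}{z}\,ds
\le\lambda(1-\lambda)\int_0^{\|z\|}\omega .
\end{align*}
The Fenchel--Young inequalities for $(u,x-\lambda z)$ and $(v,x+(1-\lambda)z)$ now give
\[
(1-\lambda)F^*(u)+\lambda F^*(v)\ge\ip{(1-\lambda)u+\lambda v}{x}-F(x)
+\lambda(1-\lambda)\Big(\ip{v-u}{z}-\int_0^{\|z\|}\omega\Big).
\]
Take the supremum over $x$ and $z$.
\end{proof}

The following estimate takes the place of the Euclidean interpolation inequalities used in \cite{AKZ,RPG24}.

\begin{lemma}\label{gap}
Let $F\in\mathcal F_{\mu,L'}$ with $0\le\mu<L\le L'\le\infty$. Let $g\in\partial F(x)$ and $g'\in\partial F(x')$ satisfy $\|g-g'\|_*\ge\varepsilon$ and $\|x-x'\|\ge\varepsilon/L$, where $\varepsilon\ge0$. Then
\[
F(x)-F(x')-\ip{g'}{x-x'}\ge\Big(\frac{\mu}{2L^2}+\frac{(1-\mu/L)^2}{2(L'-\mu)}\Big)\varepsilon^2 .
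\]
\end{lemma}
\begin{proof}
For $L'=\infty$ this follows from \eqref{tangent}. Otherwise choose a unit vector $e$ with $\ip{g-g'}{e}\ge\varepsilon$, and put
\[
s=\frac{\varepsilon(1-\mu/L)}{L'-\mu}\in[0,\varepsilon/L],\qquad z=x-se .
\]
Since $\|z-x'\|\ge\varepsilon/L-s$, strong convexity and smoothness give
\[
F(x')+\ip{g'}{z-x'}+\tfrac\mu2(\varepsilon/L-s)^2\le F(z)\le F(x)-s\ip ge+\tfrac{L'}2s^2 .
\]
The quantity to be bounded is therefore at least $s\varepsilon-\frac{L'}2s^2+\frac\mu2(\varepsilon/L-s)^2$, which equals the stated bound.
\end{proof}

\subsection{The dual problem and joint smoothness}
The inequality $f_1\ge f_2+\flow$ implies $f_1^*\le f_2^*-\flow$. Hence $\dom f_2^*\subseteq\dom f_1^*$, and the objective of the Toland dual \cite{Tol},
\[
\Phi=f_2^*-f_1^*,
\]
is finite and at least $\flow$ on $\dom f_2^*$. This set contains every $g_2^k$, and so it contains $g_1^k$ for $k\ge2$. Define
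\begin{align*}
P_k&=f(x^k)-\Phi(g_2^k)=f_1(x^k)+f_1^*(g_2^k)-\ip{g_2^k}{x^k}&&(1\le k\le N+1),\\
Q_k&=\Phi(g_1^k)-f(x^k)=f_2(x^k)+f_2^*(g_1^k)-\ip{g_1^k}{x^k}&&(2\le k\le N+1),
\end{align*}
and $R=\Phi(g_2^{N+1})-\flow$. These numbers are nonnegative, and $g_1^{k+1}=g_2^k$ gives
\begin{equation}\label{budget}
\Delta=P_1+\sum_{k=2}^{N+1}(P_k+Q_k)+R .
\end{equation}
This interlacing of primal and dual values goes back to \cite{PL97}; see \cite{FFS23} for a treatment of the DCA through Bregman divergences.

For $t\in[0,1]$ let
\[
h_t=tf_1^*+(1-t)f_2^*,\qquad F_t=h_t^*,
\]
where a term with coefficient zero is omitted. Then $F_1=f_1$ and $F_0=f_2$. For $0<t<1$, $F_t$ is the closure of
\[
x\mapsto\inf\{tf_1(u)+(1-t)f_2(v):tu+(1-t)v=x\},
\]
the \emph{epigraphical average} of the components \cite{BGLW}.

\begin{definition}
A continuous concave function $\varphi:[0,1]\to[0,\infty)$ is a \emph{smoothness profile} of $(f_1,f_2)$ if $h_t$ is $\varphi(t)$-strongly convex for every $t$. Equivalently, $F_t$ is $1/\varphi(t)$-smooth whenever $\varphi(t)>0$.
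\end{definition}

Strong convexity constants add when functions are added. Constants known for finitely many $t$ may therefore be interpolated linearly. In particular, if $f_i\in\mathcal F_{0,L_i}$, then $t/L_1+(1-t)/L_2$ is a profile.

The infimal convolution $(f_1\ic f_2)(x)=\inf_{u+v=x}\{f_1(u)+f_2(v)\}$ has conjugate $2h_{1/2}$. It is $\Lc$-smooth if and only if $\min\{t,1-t\}/\Lc$ is a profile. A nonzero profile is positive at $1/2$, so one exists exactly when $f_1\ic f_2$ has a Lipschitz gradient.

Given a profile, we put $m(a,b)=(a+b)\,\varphi\big(a/(a+b)\big)$ for $a,b\ge0$, with $m(0,0)=0$. The function $af_1^*+bf_2^*$ is $m(a,b)$-strongly convex. Finally, let
\[
I(\theta_1,\theta_2)=\int_0^1m\big(\theta_1t,\theta_2(1-t)\big)\,dt,\qquad
\bar\varphi=I(1,1)=\int_0^1\varphi(t)\,dt .
\]

\section{Performance analysis of the DCA for jointly smooth $f_1$ and $f_2$}\label{sec:main}
The proofs in \cite{AKZ,RPG24} combine inequalities that each involve one component at two iterates. We use both conjugates along the whole segment from $g_2^k$ to $g_1^k$. The idea is visible for $C^2$ functions $p,q$ on $[0,1]$ with $p(1)=p'(1)=0$ and $q(0)=q'(0)=0$. Taylor's formula gives
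\[
p(0)+q(1)=\int_0^1\big(tp''(t)+(1-t)q''(t)\big)\,dt .
\]
At position $t$, only the curvature of the mixture $tp+(1-t)q$ matters. The next lemma is a version of this identity that needs no derivatives.

\begin{lemma}\label{partition}
Let $p,q:[0,1]\to[0,\infty)$ be convex with $p(1)=q(0)=0$, and put $H_t=tp+(1-t)q$. Suppose that
\[
J_\lambda H_t(s,s')\ge\Psi_t(s'-s)\qquad(0\le t\le1,\ \ 0\le s<s'\le1,\ \ 0<\lambda<1).
\]
Let $0=t_0<\dots<t_M=1$ and $\ell_j=t_{j+1}-t_{j-1}$, where $t_{-1}=0$ and $t_{M+1}=1$. Then
\begin{equation}\label{partsum}
p(0)+q(1)\ge\sum_{j=0}^M\frac{\Psi_{t_j}(\ell_j)}{\ell_j}.
\end{equation}
If $\Psi_t(\ell)=c(t)\ell^2/2$ with $c$ continuous, then $p(0)+q(1)\ge\int_0^1c(t)\,dt$.
\end{lemma}
\begin{proof}
For $1\le j\le M$, let $p_j$ and $q_j$ be the slopes of the chords of $p$ and $q$ over $[t_{j-1},t_j]$. Set $p_j=q_j=0$ for $j\in\{0,M+1\}$, and put
\[
S_j=t_j(p_{j+1}-p_j)+(1-t_j)(q_{j+1}-q_j)\qquad(0\le j\le M).
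\]
Summation by parts gives
\[
\sum_{j=0}^MS_j=\sum_{j=1}^M(t_j-t_{j-1})(q_j-p_j)=p(0)+q(1).
\]
For $0<j<M$, the number $S_j$ is the difference of two consecutive chord slopes of $H_{t_j}$. With $\lambda=(t_j-t_{j-1})/\ell_j$, this means
\[
\ell_jS_j=J_\lambda H_{t_j}(t_{j-1},t_{j+1})\ge\Psi_{t_j}(\ell_j).
\]
Zero is a subgradient of $q=H_0$ at $0$ and of $p=H_1$ at $1$. By \eqref{tangent},
\[
\ell_0S_0=q(t_1)\ge\Psi_0(\ell_0),\qquad \ell_MS_M=p(t_{M-1})\ge\Psi_1(\ell_M).
\]
This proves \eqref{partsum}. In the quadratic case its right side is the trapezoidal sum for $\int_0^1c$, and we let the mesh tend to zero.
\end{proof}

\begin{lemma}\label{descent}
Let $\varphi$ be a profile, let $g_i\in\partial f_i(x)$, and suppose that both conjugates are finite at $g_1$ and $g_2$. Then, for all $\theta_1,\theta_2\ge0$,
\[
\theta_1\big(f(x)-\Phi(g_2)\big)+\theta_2\big(\Phi(g_1)-f(x)\big)\ge I(\theta_1,\theta_2)\,\|g_1-g_2\|_*^2 .
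\]
In particular, $\theta_1P_k+\theta_2Q_k\ge I(\theta_1,\theta_2)\,r_k^2$ for $2\le k\le N+1$.
\end{lemma}
\begin{proof}
Put $y(s)=(1-s)g_2+sg_1$ and
\begin{equation}\label{pq}
p(s)=f_1(x)+f_1^*(y(s))-\ip{y(s)}{x},\qquad q(s)=f_2(x)+f_2^*(y(s))-\ip{y(s)}{x}.
\end{equation}
These functions are finite, convex and nonnegative on $[0,1]$. They satisfy $p(1)=q(0)=0$, $p(0)=f(x)-\Phi(g_2)$ and $q(1)=\Phi(g_1)-f(x)$. Moreover, $ap+bq$ differs from $(af_1^*+bf_2^*)\circ y$ by an affine function. Hence Lemma \ref{partition} applies to $\theta_1p$ and $\theta_2q$ with $c(t)=m(\theta_1t,\theta_2(1-t))\|g_1-g_2\|_*^2$.
\end{proof}

\begin{theorem}\label{main}
Let $\varphi\not\equiv0$ be a smoothness profile of $(f_1,f_2)$. Put $L_1=1/\varphi(1)$ and $L_2=1/\varphi(0)$; both may be infinite. Then every run of $N$ iterations satisfies
\begin{equation}\label{sum}
\frac{r_1^2}{2L_1}+\bar\varphi\sum_{k=2}^{N+1}r_k^2\le\Delta .
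\end{equation}
Let moreover $f_i$ be $\mu_i$-strongly convex, where $0\le\mu_1,\mu_2<\min\{L_1,L_2\}$. With $c_0,c_1,c_2$ as in \eqref{ci}, put
\[
\kappa=\max_{\theta_1,\theta_2\in[0,1]}\big\{I(\theta_1,\theta_2)+(1-\theta_1)c_1+(1-\theta_2)c_2\big\}.
\]
Then $\kappa\ge\max\{c_1+c_2,\bar\varphi\}$ and
\begin{equation}\label{rate}
\min_{1\le k\le N+1}r_k\le\sqrt{\frac{\Delta}{\kappa N+c_0}} .
\end{equation}
\end{theorem}
\begin{proof}
The function $f_1^*$ is $1/L_1$-strongly convex and $x^k\in\partial f_1^*(g_1^k)$. So \eqref{tangent} gives
\begin{equation}\label{Pk}
P_k\ge\frac{r_k^2}{2L_1}\qquad(1\le k\le N+1).
\end{equation}
Inequality \eqref{sum} follows from \eqref{budget}, \eqref{Pk} and Lemma \ref{descent} with $\theta_1=\theta_2=1$. The choices $(\theta_1,\theta_2)=(0,0)$ and $(1,1)$ give the lower bounds on $\kappa$.

Now let $\varepsilon=\min_kr_k$. For $k\le N$ we have $\|g_1^k-g_1^{k+1}\|_*=r_k$ and $\|g_2^k-g_2^{k+1}\|_*=r_{k+1}$. Therefore
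\[
\|x^k-x^{k+1}\|\ge\max\{r_k/L_1,\ r_{k+1}/L_2\}\ge\varepsilon/L .
\]
By Lemma \ref{gap}, for $1\le k\le N$,
\begin{equation}\label{PQ}
\begin{aligned}
P_k&=f_1(x^k)-f_1(x^{k+1})-\ip{g_1^{k+1}}{x^k-x^{k+1}}\ge c_1\varepsilon^2,\\
Q_{k+1}&=f_2(x^{k+1})-f_2(x^k)-\ip{g_2^k}{x^{k+1}-x^k}\ge c_2\varepsilon^2 .
\end{aligned}
\end{equation}

Next we show that
\begin{equation}\label{R}
R\ge\Big(c_0-\frac1{2L_1}\Big)\varepsilon^2 ,
\end{equation}
by applying the argument of \cite[Lemma 2.1]{AKZ} to the dual problem. The right side vanishes if $\mu_2=0$ or $L_1=\infty$. Otherwise $f_2^*$ is finite and $1/\mu_2$-smooth, and so $f_1^*$ is finite too. Put $y=g_2^{N+1}$ and take $x'\in\partial f_1^*(y)$. Since $y\in\partial f_1(x')$, we have $\|x^{N+1}-x'\|\ge\varepsilon/L_1$. For every $z$,
\[
\flow\le\Phi(y+z)\le\Phi(y)+\ip{z}{x^{N+1}-x'}+\tfrac12\big(\mu_2^{-1}-L_1^{-1}\big)\|z\|_*^2 .
\]
Minimizing over $z$ gives $R\ge\mu_2\varepsilon^2/(2L_1(L_1-\mu_2))$, which is \eqref{R}.

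Finally, for $\theta_1,\theta_2\in[0,1]$, rewrite \eqref{budget} as
\[
\Delta=\sum_{k=2}^{N+1}(\theta_1P_k+\theta_2Q_k)
+\sum_{k=1}^N\big((1-\theta_1)P_k+(1-\theta_2)Q_{k+1}\big)
+\big[\theta_1P_1+(1-\theta_1)P_{N+1}+R\big].
\]
Bound the first sum by Lemma \ref{descent} and the second by \eqref{PQ}. By \eqref{Pk} and \eqref{R}, the bracket is at least $c_0\varepsilon^2$. Maximizing over $\theta_1,\theta_2$ gives $\Delta\ge(\kappa N+c_0)\varepsilon^2$.
\end{proof}

The affine profile $t/L_1+(1-t)/L_2$ gives Theorem \ref{old}, now in every norm. Using one more value of the profile leads to the following bounds.

\begin{corollary}\label{cor}
Let $f_1\ic f_2$ be $\Lc$-smooth with $\Lc<\infty$.
\begin{enumerate}[i)]
\item With no further assumption on $f_1$ and $f_2$,
\[
\min_{1\le k\le N+1}r_k\le2\sqrt{\frac{\Lc\Delta}{N}} .
\]
\item Let $f_i\in\mathcal F_{\mu_i,L_i}$ with $0\le\mu_1,\mu_2<L\le\infty$, and let $\Lc^{-1}\ge L_1^{-1}+L_2^{-1}$. Then
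\[
\min_{1\le k\le N+1}r_k\le\sqrt{\frac{4\Delta}{\big(\Lc^{-1}+L_1^{-1}+L_2^{-1}\big)N+2(L_1-\mu_2)^{-1}}} .
\]
\item Along every infinite run, $r_k\to0$ and $\min_{k\le N}r_k=o(1/\sqrt N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For ii), take the piecewise linear profile with values $1/L_2$, $1/(2\Lc)$, $1/L_1$ at $0$, $1/2$, $1$, and use $\kappa\ge\bar\varphi$. Part i) is the case $L_1=L_2=\infty$. By \eqref{sum}, the series $\sum r_k^2$ converges. Thus $\sum_{N/2\le k\le N}r_k^2\to0$, which gives iii), as in \cite{GT26}.
\end{proof}

The condition on $\Lc$ in ii) can always be arranged, because $f_1^*+f_2^*$ is $(L_1^{-1}+L_2^{-1})$-strongly convex. If $\mu_1=\mu_2=0$ or $L_1=L_2$, then $c_1+c_2=(L_1^{-1}+L_2^{-1})/2$. In these cases ii) is strictly better than Theorem \ref{old} whenever $\Lc^{-1}>L_1^{-1}+L_2^{-1}$. We give two examples in the Euclidean norm. Both use the fact that a finite convex function $F$ is $\ell$-smooth if $\frac\ell2\|\cdot\|^2-F$ is convex.

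\begin{example}
Split the variables as $x=(x',x'')$, and let
\[
f_1(x)=s_1(x)+\psi_1(x'),\qquad f_2(x)=s_2(x)+\psi_2(x''),
\]
where the $s_i$ are convex and $\ell$-smooth and the $\psi_i$ are closed proper convex. The function $F=f_1\ic f_2$ has full domain and a proper conjugate, so it is finite. In a splitting $x=u+v$, move $u$ by $\pm(0,z'')$ and $v$ by $\pm(z',0)$. This gives $F(x+z)+F(x-z)\le2F(x)+\ell\|z\|^2$. Hence we may take $\Lc=\ell$, whatever the $\psi_i$ are.

If both $\psi_i$ are nonsmooth, Theorem \ref{old} does not apply. If both are smooth with growing Lipschitz constants, the ratio of its bound to that of Corollary \ref{cor} tends to infinity.
\end{example}

\begin{example}
Let $s\ge0$ be convex and $\ell$-smooth with $\|\nabla s\|_\infty\le G$, as for the logistic or Huber loss of a linear model. For $w,\delta>0$, decompose the capped-$\ell_1$ objective $s(x)+w\sum_j\min\{|x_j|,\delta\}$ as
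\[
f_1(x)=s(x)+w\|x\|_1+\tfrac\mu2\|x\|^2,\qquad
f_2(x)=w\sum_j(|x_j|-\delta)_++\tfrac\mu2\|x\|^2,
\]
with $\mu\delta>G+w$. Both components are nonsmooth in every variable. We claim that we may take $\Lc=\ell+\mu$.

Let $u+v=x$ attain the infimum in $F(x)=(f_1\ic f_2)(x)$. By optimality there is $y\in\partial f_1(u)\cap\partial f_2(v)$. If $u_j=0$, then $|y_j|\le G+w<\mu\delta$, and so $|v_j|<\delta$. Given a small $z$, add $z_j$ to $u_j$ if $u_j\ne0$, and to $v_j$ otherwise. No kink is crossed, and hence
\[
F(x+z)\le F(x)+\ip yz+\tfrac{\ell+\mu}2\|z\|^2 .
\]
The continuous function $\frac{\ell+\mu}2\|\cdot\|^2-F$ thus has a local affine support at every point, and so it is convex. This proves the claim, and $\min_kr_k\le2\sqrt{(\ell+\mu)\Delta/N}$ follows.
\end{example}

\subsection{Examples that prove tightness}
As in the example of \cite[Section 3.1]{AKZ}, we join one-dimensional pieces, one for each iteration. We do this for the conjugates, where large jumps in slope make the pieces independent of each other.

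\begin{lemma}\label{glue}
For $t\in[0,1]$, let $\rho_t$ be a continuous, convex, nondecreasing function on $[0,\infty)$ with $\rho_t(0)=0$, and suppose that $\sup_t\rho_t(r)<\infty$ for each $r$. Let $r_1,\dots,r_{N+1}>0$. For $2\le k\le N+1$, let $a_k,b_k:[0,r_k]\to[0,\infty)$ be continuous and satisfy
\begin{equation}\label{slopes}
(1-t)\big(a_k(s')-a_k(s)\big)+t\big(b_k(s)-b_k(s')\big)\ge\rho_t(s'-s)
\end{equation}
for all $t\in[0,1]$ and $s<s'$. Then there are finite convex functions $f_1\ge f_2$ on $\R^n$, and a run with residuals $r_k$, such that every $F_t$ is finite and satisfies \eqref{rho} with $\rho=\rho_t$, and
\[
f(x^1)=\int_0^{r_1}\rho_1+\sum_{k=2}^{N+1}\int_0^{r_k}(a_k+b_k).
\]
\end{lemma}
\begin{proof}
First let $n=1$. Put $b_1(s)=\rho_1(r_1-s)$, and let $B$ be an upper bound for all the functions $a_k$ and $b_k$. Define
\[
y^{N+1}=0,\qquad y^{k-1}=y^k+r_k,\qquad D=2B+\sup_t\rho_t(y^0),\qquad x^k=(N+1-k)D .
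\]
Let $h_1$ and $h_0$ be continuous on $[0,y^0]$ and $[0,y^1]$ respectively, and $+\infty$ elsewhere. We require $h_1(0)=h_0(0)=0$ and, for $0<s<r_k$,
\[
h_1'(y^k+s)=x^k-b_k(s)\quad(k\ge1),\qquad h_0'(y^k+s)=x^k+a_k(s)\quad(k\ge2).
\]

Put $h_t=th_1+(1-t)h_0$. We claim that $h_t'(v)-h_t'(u)\ge\rho_t(v-u)$ for all $u<v$ in $\dom h_t$ other than the nodes $y^k$. If $u$ and $v$ lie in one interval $(y^k,y^{k-1})$ with $k\ge2$, this is \eqref{slopes}. The interval with $k=1$ matters only for $t=1$, and there the claim follows from superadditivity of $\rho_1$. For points in different intervals, the difference is at least $D-2B\ge\rho_t(v-u)$.

Hence every $h_t$ is closed and convex. Set $f_1=h_1^*$ and $f_2=h_0^*$. Each $F_t=h_t^*$ is finite because $\dom h_t$ is bounded. If $u\in\partial F_t(x)$, $v\in\partial F_t(x')$ and $u<v$, then
\[
x'-x\ge h_t'(v-)-h_t'(u+)\ge\rho_t(v-u),
\]
which is \eqref{rho}.

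The slopes of $h_1$ are at most $x^k$ to the left of $y^{k-1}$ and at least $x^k$ to its right. The same holds for $h_0$ at $y^k$. So $g_1^k=y^{k-1}\in\partial f_1(x^k)$ and $g_2^k=y^k\in\partial f_2(x^k)$, and we have a run with residuals $r_k$.

The function $\Phi=h_0-h_1$ vanishes at $0$, and its derivative on the $k$-th interval is $a_k+b_k\ge0$ for $k\ge2$. Thus $h_0\ge h_1$, and $f_1\ge f_2$. Since $P_1=\int_0^{r_1}b_1$, the identity $f(x^1)=P_1+\Phi(y^1)$ gives the stated value.

For general $n$, compose both components with $x\mapsto\ip ex$, where $\|e\|_*=1$. Every $F_t$ is then composed with the same map, and all the properties are preserved.
\end{proof}

\begin{theorem}\label{exact}
Fix $n$, a norm, and a continuous concave function $\varphi:[0,1]\to[0,\infty)$ with $\varphi\not\equiv0$. Positive numbers $r_1,\dots,r_{N+1}$ are the residuals of a run for some pair with profile $\varphi$ and $f(x^1)-\inf f\le\Delta$ if and only if \eqref{sum} holds. In particular, for $\mu_1=\mu_2=0$, the bound \eqref{rate} and the bounds in Corollary \ref{cor} i) and ii) are attained for every $N$.
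\end{theorem}
\begin{proof}
Necessity is part of Theorem \ref{main}. For sufficiency, note that $\varphi$ is absolutely continuous. For almost every $u$, let
\begin{equation}\label{ab}
\alpha(u)=\varphi(u)-u\varphi'(u),\qquad\beta(u)=\varphi(u)+(1-u)\varphi'(u)
\end{equation}
be the values at $0$ and $1$ of the tangent to $\varphi$ at $u$. By concavity,
\begin{equation}\label{envelope}
(1-t)\alpha(u)+t\beta(u)\ge\varphi(t)\quad(0\le t\le1),\qquad\text{with equality for }t=u .
\end{equation}
In particular $\alpha,\beta\ge0$. Take $\rho_t(r)=\varphi(t)r$ and
\begin{equation}\label{akbk}
a_k(s)=r_k\int_0^{s/r_k}\alpha,\qquad b_k(s)=r_k\int_{s/r_k}^1\beta .
\end{equation}
Then \eqref{envelope} implies \eqref{slopes}, and
\[
\int_0^{r_k}(a_k+b_k)=r_k^2\int_0^1\big((1-u)\alpha(u)+u\beta(u)\big)\,du=\bar\varphi\,r_k^2 .
\]
Lemma \ref{glue} gives a run with $f\ge0$ for which $f(x^1)$ equals the left side of \eqref{sum}. For the last assertion, take all $r_k$ equal.
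\end{proof}

When $L_1=L_2$, and in particular when both are infinite, moderate strong convexity does not change the coefficient of $N$.

\begin{proposition}\label{strong}
Let $\varphi\not\equiv0$ be nonnegative, concave and Lipschitz, with $\varphi(0)=\varphi(1)$. Suppose that $\mu_1,\mu_2\ge0$ satisfy
\[
\mu_1\big(\varphi(0)+\varphi'(0+)\big)<1,\qquad \mu_2\big(\varphi(1)-\varphi'(1-)\big)<1 .
\]
Then there is a constant $C$ with the following property. For all $N$ and $\varepsilon>0$, some pair of $\mu_i$-strongly convex functions on $\R$ with profile $\varphi$ has a run with all $r_k=\varepsilon$ and $\Delta\le(\bar\varphi N+C)\varepsilon^2$.
\end{proposition}
\begin{proof}
The functions in \eqref{ab} have a common mean $\sigma$, because $\int_0^1(\beta-\alpha)=\varphi(1)-\varphi(0)=0$. The function $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Their suprema are $\varphi(1)-\varphi'(1-)$ and $\varphi(0)+\varphi'(0+)$, and both are at least $\max\varphi$. Choose $\alpha_0>\sup\alpha$ with $\mu_2\alpha_0\le1$.

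Define $C^{1,1}$ functions $h_0,h_1$ by $h_0(0)=h_1(0)=h_0'(0)=0$, $h_1'(0)=-\sigma\varepsilon$ and
\[
\big(h_0''(y),h_1''(y)\big)=
\begin{cases}
\big(\alpha(u),\beta(u)\big),&y>0,\quad u=y/\varepsilon-\lfloor y/\varepsilon\rfloor,\\
\big(\alpha_0,\max\varphi\big),&y<0 .
\end{cases}
\]
By \eqref{envelope}, the pair $f_1=h_1^*$, $f_2=h_0^*$ has profile $\varphi$. It has the required strong convexity because $\mu_1h_1''\le1$ and $\mu_2h_0''\le1$.

Put $y^k=(N+1-k)\varepsilon$ and $x^k=\sigma y^k$. Then $h_1'(y^{k-1})=x^k=h_0'(y^k)$, so we have a run with residuals $\varepsilon$. On each period, $\Phi=h_0-h_1$ has derivative $a_k+b_k\ge0$, given by \eqref{akbk} with $r_k=\varepsilon$. It therefore increases by $\bar\varphi\varepsilon^2$ per period, and $f(x^1)\le\Phi(y^0)=(N+1)\bar\varphi\varepsilon^2$. On $y<0$ it is a convex quadratic with minimum $-\sigma^2\varepsilon^2/(2(\alpha_0-\max\varphi))$. This number is a lower bound for $\Phi$, and hence for $f$.
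\end{proof}

For instance, the constant $2$ in Corollary \ref{cor} i) remains optimal for strongly convex components with $\mu_1,\mu_2<\Lc$.

For a general profile with $\mu_i\max\varphi<1$, we can apply Proposition \ref{strong} to the constant profile $\max\varphi$. It shows that no valid coefficient of $N$ in \eqref{rate} exceeds $\max\varphi$. Concavity gives $\max\varphi\le2\bar\varphi\le2\kappa$, so $\kappa$ is then within a factor $2$ of the best coefficient.

\subsection{Necessity of joint smoothness}
Replacing $f_1$ by $f_1(\cdot-a)$ preserves $\mu_i$, $L_i$ and every profile. It changes the dual objective to $\Phi_a=\Phi-\ip{\cdot}{a}$. The next result shows that any translation-invariant assumption that guarantees a quadratic decrease of the dual objective forces $f_1\ic f_2$ to be smooth. The translated problems need not be bounded below here.

\begin{proposition}\label{necessary}
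Let $f_1^*$ and $f_2^*$ be finite everywhere, and let $\Lc\in(0,\infty]$ be the smallest smoothness constant of $f_1\ic f_2$. Let $c$ be the largest number such that
\[
\Phi_a(g_1)-\Phi_a(g_2)\ge c\,\|g_1-g_2\|_*^2
\]
for all $a,x\in\R^n$, $g_1\in\partial f_1(x-a)$ and $g_2\in\partial f_2(x)$. Then
\[
\frac1{4\Lc}\le c\le\frac1{2\Lc}.
\]
\end{proposition}
\begin{proof}
The lower bound is Lemma \ref{descent} with $\theta_1=\theta_2=1$ and $\varphi(t)=\min\{t,1-t\}/\Lc$.

For the upper bound, take any $y,y'$, and let $u\in\partial f_1^*(y)$, $u'\in\partial f_1^*(y')$, $v\in\partial f_2^*(y)$ and $v'\in\partial f_2^*(y')$. The choices $(x,a)=(v',v'-u)$ and $(x,a)=(v,v-u')$ give
\begin{align*}
\Phi(y)-\Phi(y')-\ip{y-y'}{v'-u}&\ge c\|y-y'\|_*^2,\\
\Phi(y')-\Phi(y)+\ip{y-y'}{v-u'}&\ge c\|y-y'\|_*^2 .
\end{align*}
Their sum is $\ip{y-y'}{(u+v)-(u'+v')}\ge2c\|y-y'\|_*^2$. So the subdifferential of $f_1^*+f_2^*$ is $2c$-strongly monotone, and this function is $2c$-strongly convex. Its conjugate is $f_1\ic f_2$, and hence $2c\le1/\Lc$.
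\end{proof}

Thus $\Lc$ determines this decrease constant within a factor $2$ for each individual pair. The proposition does not exclude fast convergence of a particular problem with $\Lc=\infty$.

\subsection{Convergence rates for the step length}
Lemma \ref{partition} also applies in the primal space. There it extends \eqref{classical} to pairs in which neither component is strongly convex.

\begin{proposition}
Let $\chi:[0,1]\to[0,\infty)$ be continuous, and let $(1-t)f_1+tf_2$ be $\chi(t)$-strongly convex for every $t$. Then
\[
\Big(\int_0^1\chi\Big)\sum_{k=1}^N\|x^{k+1}-x^k\|^2\le\Delta .
\]
In particular, if $f_1+f_2$ is $\mu$-strongly convex with $\mu>0$, then $\min_{k\le N}\|x^{k+1}-x^k\|\le2\sqrt{\Delta/(\mu N)}$.
\end{proposition}
\begin{proof}
With $x(s)=(1-s)x^{k+1}+sx^k$, apply Lemma \ref{partition} to
\begin{align*}
p(s)&=f_2(x(s))-f_2(x^k)-\ip{g_2^k}{x(s)-x^k},\\
q(s)&=f_1(x(s))-f_1(x^{k+1})-\ip{g_2^k}{x(s)-x^{k+1}}
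\end{align*}
and $c(t)=\chi(t)\|x^{k+1}-x^k\|^2$. Since $p(0)+q(1)=f(x^k)-f(x^{k+1})$, summing over $k$ proves the first claim. For the second, take $\chi(t)=\mu\min\{t,1-t\}$.
\end{proof}

\section{Performance analysis without Lipschitz gradients}\label{sec:moduli}
The same method gives exact results for every modulus. The pieces used in part i) below are of the kind that is extremal for H\"older classes in approximation theory \cite{Kor}.

\begin{theorem}\label{moduli}
\begin{enumerate}[i)]
\item If $F_\tau$ is $\omega$-smooth for some $\tau\in(0,1)$, then
\[
\sum_{k=2}^{N+1}\Omega(r_k)\le\Delta .
\]
\item If $f_1$ is $\omega_1$-smooth and $f_2$ is $\omega_0$-smooth, then
\[
\Omega_1(r_1)+\sum_{k=2}^{N+1}\big(\Omega_1(r_k)+\Omega_0(r_k)\big)\le\Delta .
\]
Either assumption may be dropped if the associated $\rho$ and $\Omega$ are replaced by zero.
\end{enumerate}
Conversely, in each case and in every dimension and norm, all positive numbers $r_k$ that satisfy the inequality are the residuals of a run for such a pair with $f(x^1)-\inf f\le\Delta$.
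\end{theorem}
\begin{proof}
For $k\ge2$, take $p,q$ from \eqref{pq} at $x^k$. In case i), Lemma \ref{dual} allows $\Psi_\tau(\ell)=\Omega(\ell r_k)$, and we put $\Psi_t=0$ for $t\ne\tau$. The partition $\{0,\tau,1\}$ in \eqref{partsum} gives $P_k+Q_k\ge\Omega(r_k)$. In case ii), Lemma \ref{dual} and \eqref{tangent} give $P_k\ge\Omega_1(r_k)$ for $k\ge1$ and $Q_k\ge\Omega_0(r_k)$ for $k\ge2$. Both inequalities now follow from \eqref{budget}.

For the converse we use Lemma \ref{glue}, with $\rho_t=0$ at every $t$ where nothing is assumed. In case ii), take $a_k(s)=\rho_0(s)$ and $b_k(s)=\rho_1(r_k-s)$. Superadditivity gives \eqref{slopes}, and the integrals are $\Omega_0(r_k)$ and $\Omega_1(r_k)$.

In case i), take $\rho_\tau=\rho$ and
\[
a_k(s)=\rho\Big(\frac{(s-\tau r_k)_+}{1-\tau}\Big),\qquad
b_k(s)=\rho\Big(\frac{(\tau r_k-s)_+}{\tau}\Big).
\]
For $t\ne\tau$, \eqref{slopes} holds by monotonicity. For $t=\tau$, let $u$ and $v$ be the lengths of the parts of $[s,s']$ to the left and to the right of $\tau r_k$. By superadditivity and then convexity, the left side of \eqref{slopes} is at least
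\[
(1-\tau)\rho\Big(\frac v{1-\tau}\Big)+\tau\rho\Big(\frac u\tau\Big)\ge\rho(u+v)=\rho(s'-s).
\]
Finally, $\int_0^{r_k}(a_k+b_k)=(1-\tau)\Omega(r_k)+\tau\Omega(r_k)=\Omega(r_k)$.
\end{proof}

\begin{corollary}
Let the gradient of $f_1\ic f_2$ be H\"older continuous with exponent $\nu\in(0,1]$ and constant $H>0$. Then
\[
\min_{1\le k\le N+1}r_k\le H^{\frac1{1+\nu}}\Big(\frac{2(1+\nu)\Delta}{\nu N}\Big)^{\frac\nu{1+\nu}},
\]
and this bound is attained for every $N$.
\end{corollary}
\begin{proof}
We have $F_{1/2}(x)=\frac12(f_1\ic f_2)(2x)$. Apply Theorem \ref{moduli} i) with $\omega(s)=H(2s)^\nu$, for which $\Omega(r)=\frac{\nu}{2(1+\nu)}H^{-1/\nu}r^{1+1/\nu}$.
\end{proof}

Theorem \ref{moduli} i) also covers averages with kinks, where $\omega(0)>0$. The exact worst-case residual is the largest $\varepsilon$ with $N\Omega(\varepsilon)\le\Delta$, and it decreases to $\omega(0)$ as $N\to\infty$.

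\section{Linear convergence under joint smoothness and the Polyak--\L ojasiewicz inequality}\label{sec:PL}
Suppose now that, for some $\eta>0$,
\begin{equation}\label{PL}
f(x)-\flow\le\frac1{2\eta}\|g_1-g_2\|_*^2\qquad\text{whenever }f(x)\le f(x^1)\text{ and }g_i\in\partial f_i(x).
\end{equation}

\begin{theorem}
Let $\varphi\not\equiv0$ be a profile and let \eqref{PL} hold. There is $\gamma\in(0,1)$ with $2\eta I(1,\gamma)\ge1-\gamma$. For every such $\gamma$,
\[
f(x^{N+1})-\flow\le\gamma^{N-1}\Delta .
\]
\end{theorem}
\begin{proof}
Existence follows from continuity of $I$ and $I(1,1)>0$. Put $e_k=\Phi(g_2^k)-\flow$. The values $f(x^k)$ are nonincreasing, so \eqref{PL} holds at every iterate. For $k\ge2$, Lemma \ref{descent} gives
\[
\gamma e_{k-1}-e_k=P_k+\gamma Q_k-(1-\gamma)\big(f(x^k)-\flow\big)
\ge\Big(I(1,\gamma)-\frac{1-\gamma}{2\eta}\Big)r_k^2\ge0 .
\]
Hence $f(x^{N+1})-\flow\le e_N\le\gamma^{N-1}e_1\le\gamma^{N-1}\Delta$.
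\end{proof}

For the affine profile the condition reads $\gamma\ge(1-\eta/L_1)/(1+\eta/L_2)$. This is the contraction factor of \cite[Theorem 5.1]{AKZ}, where it applies from the first iteration on. A profile that is not affine lies strictly above its chord on $(0,1)$. It therefore gives a strictly smaller factor whenever that one is positive.

\section{Conclusion}
The $O(1/\sqrt N)$ rate for the residual of the DCA does not need a smooth component; a smooth infimal convolution suffices. Without strong convexity, the exact coefficient of $N$ is the integral of the smoothness profile.

With strong convexity, our bound still contains Theorem \ref{old}. However, we have proved its leading coefficient optimal only under the assumptions of Proposition \ref{strong}, and optimal within a factor $2$ when $\mu_i\max\varphi<1$. The exact coefficient for strongly convex components with $L_1\ne L_2$ and a non-affine profile remains open. So does an extension of joint smoothness to the weakly convex setting of \cite{RPG24,RPG25}.

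\end{document}
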